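# The number of likelihood evaluations needed for Bayesian inversion at every noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surrogate models reduce the number of forward solves used in Bayesian inversion. We determine how many solves are necessary, up to constant factors, when the posterior need not collapse to a point. Consider an $s$-smooth forward model with $d$ parameters, $m$ observations and noise level $\sigma$. For mean-square error of order $1/T$, the minimax number of evaluations, averaged over data from the model, is $(T\sigma^{-m})^{d/(d+sm)}$ if $T<\sigma^{-d/s}$ and $(T\sigma^{-2})^{d/(d+2s)}$ otherwise. We also find the exact order when some of the parameters are identifiable. The lower bounds allow access to the whole forward model and its derivatives. The upper bounds are attained by exact samplers that evaluate only the scalar likelihood.

**Keywords:** Markov chain Monte Carlo · local approximation · Bayesian inverse problems · surrogate models · information-based complexity

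## 1 Introduction

In a Bayesian inverse problem, each likelihood evaluation requires a solve of the forward model, and these solves dominate the cost of Markov chain Monte Carlo (MCMC). We construct samplers with two properties: (i) every output has exactly the posterior law, and averages of $T$ outputs have mean-square error (MSE) at most $2/T$; (ii) the number of evaluations is minimax optimal, uniformly in $T$ and in the noise level.

The usual way to save solves is to replace the model by a surrogate. A fixed surrogate leaves a bias (Stuart and Teckentrup 2018), and it spends effort in regions that the data rule out (Li and Marzouk 2014). Conrad et al. (2016) instead refine a local polynomial approximation while the chain runs. Davis et al. (2022), our starting point, schedule these refinements so that surrogate bias and Monte Carlo error decay together, and give an MSE bound of order $\log^3T/T$.

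Two issues remain. First, that rate is optimal in the number of *steps*. The number of *evaluations* is studied only numerically, and in their groundwater example the data make the posterior much narrower than the prior. A useful theory must therefore track the noise level $\sigma$ along with $T$. Second, Davis et al. approximate the scalar log-likelihood. Its derivatives are of size $\sigma^{-2}$, whereas the forward model only has to be resolved to accuracy $\sigma$. This suggests that scalar surrogates are inherently more expensive.

To resolve the first issue, we prove matching upper and lower bounds. Without any identifiability assumption, a fixed number of samples costs
$$\sigma^{-dm/(d+sm)}$$
evaluations. This is polynomially smaller than both the cost $\sigma^{-m}$ of rejection from the prior and the cost $\sigma^{-d/s}$ of resolving the model to the noise level. Our optimal sampler stops refining while its surrogate error is still far above the noise. If $r$ parameters are identifiable given the others, then $d$ and $m$ are replaced by $d-r$ and $m-r$. When $r=m$, the cost is of order $\log\log(1/\sigma)$.

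To resolve the second issue, we weight the poisedness criterion by the current estimate of the misfit. Scalar evaluations then recover the misfit at the same rate as evaluations of the full model.

**Other related work.** At fixed noise, the exponent $d/(d+2s)$ is that of randomized quadrature (Bakhvalov 1959). Our contribution is the joint dependence on $T$, $\sigma$ and $r$. Hoang et al. (2013) give cost upper bounds at fixed noise, and Agapiou et al. (2017) analyze importance sampling at small noise. The closest minimax result that we know is due to Holzmüller and Bach (2025). For log-densities of $C^s$ norm $B$, they show that one sample needs order $B^{d/s}$ deterministically placed evaluations. With $B\asymp\sigma^{-2}$ this is $\sigma^{-2d/s}$.

Laplace-based methods are robust to small noise when the posterior collapses to a nondegenerate point (Schillings et al. 2020). Beskos et al. (2018) and Au et al. (2023) study particular chains on ridges. For the choice between scalar and vector surrogates, see Bai et al. (2023) and the review of Roberts et al. (2026).

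Several of our tools have earlier sources. Envelopes and squeezes save evaluations in Devroye (1989), and they are refined adaptively in Gilks and Wild (1992); Achddou et al. (2019) give minimax rejection rates. Our upper envelope plays the role of the inflated noise in Kaipio and Somersalo (2007). Weighted Fekete points are classical (Saff and Totik 1997), and optimization-based proposals appear in Bardsley et al. (2014). The lower bounds use Bakhvalov's averaging method, plateaus like those in quantitative Sard theory (Yomdin 1983), and a hidden-chain argument in the style of Woodworth and Srebro (2016). Double logarithms for a single root-finding problem appear in Novak et al. (1995).

**Scope.** We count model evaluations only. Integrating, optimizing and sampling the surrogate are treated as free, and we make no claim about running time. The parameter set is a cube, and a smoothness bound is known. Constants grow quickly with the dimensions.

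**Organization of the paper.** Section 2 presents the algorithms, Section 3 states the theorems, and Section 4 gives examples. The proofs are in Appendix A.

## 2 Local approximation sampling for inverse problems

Let $\mu$ be the uniform prior on $[0,1]^d$, let $G:[0,1]^d\to\mathbb R^m$ be the forward model, and let $0<\sigma\le1$. For data $y$, the misfit, likelihood, evidence and posterior are
$$R(x)=|G(x)-y|,\qquad L=e^{-R^2/2\sigma^2},\qquad Z=\mu(L),\qquad \pi=L\mu/Z .$$
Evaluating $L$ is equivalent to evaluating $R$.

Fix $s>0$ and put $p=\lceil s\rceil-1$. The norm $\|G\|_{C^s}$ is the largest of the sup norms of the partial derivatives of order at most $p$ and the $(s-p)$-Hölder constants of those of order $p$. We assume $\|G\|_{C^s}\le H$. Constants, including those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $d,m,s,H$.

### 2.1 Local polynomial approximations

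Let $\phi_1,\dots,\phi_q$ be a basis of the polynomials of degree at most $2p$. Given a closed box and a continuous weight $W>0$ on it, choose nodes $x_1,\dots,x_q$ in the box that maximize
$$|\det(\phi_j(x_i))|\Big/\prod_i W(x_i).\tag{1}$$
Let $I$ be the polynomial interpolating $R^2$ at the nodes, and put $\widehat R=\sqrt{\max(I,0)}$. The weight draws nodes toward places where the misfit may be small.

#### 2.1.1 Error analysis

A dyadic cube of level $j$ has side $2^{-j}$. On it, $G$ is within $\varepsilon_j=Hd^s2^{-js}$ of a Taylor polynomial of degree $p$. Put
$$\Lambda=2(q+1),\qquad \delta_j=2^{s+3}\Lambda\,\varepsilon_j .$$
We attach functions $R^\pm$ to each dyadic cube. On the unit cube, $R^\pm=(R(0)\pm\delta_0)_+$. On a cube of level $j\ge1$, we compute $\widehat R$ with the weight $W=R^+_{\rm parent}+\varepsilon_j$ and set
$$R^+=\min(R^+_{\rm parent},\widehat R+\delta_j),\qquad R^-=\max(R^-_{\rm parent},\widehat R-\delta_j).$$
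Lemma 2 shows that
$$(R-2\delta_j)_+\le R^-\le R<R^+\le R+2\delta_j.\tag{2}$$

#### 2.1.2 Local refinements

A partition into dyadic cubes gives envelopes $\ell<L\le u$, namely
$$\ell=e^{-(R^+)^2/2\sigma^2},\qquad u=e^{-(R^-)^2/2\sigma^2}.$$
The error indicator of a cube $B$, computed from its own envelopes, is
$$e(B)=\int_B\frac{(u-\ell)^2}{u}\,d\mu .$$
A *refinement* replaces the cube with the largest indicator by its $2^d$ children, with ties broken in a fixed order. It costs $2^dq$ evaluations.

### 2.2 Sampling methods using local approximations

#### 2.2.1 Cost-variance trade-off

Let $\kappa=\mu(u-\ell)/\mu(u)$. A point drawn under the graph of $u$ lies above the graph of $\ell$ with probability $\kappa$, and only then does rejection sampling need the model. Sharing one such point between two outputs creates a covariance of at most $\kappa^2$. We can therefore share it among about $\kappa^{-2}$ outputs.

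> **Algorithm 1.** Start with the trivial partition and repeat the following block.
>
> 1. Store the current $\ell,u,\kappa$ as $\ell^\circ,u^\circ,\kappa^\circ$.
> 2. Draw $(x^\circ,v^\circ)$ uniformly from $\{\ell^\circ(x)<v\le u^\circ(x)\}$ and call Test$(x^\circ,v^\circ)$.
> 3. Produce $\lceil(\kappa^\circ)^{-2}\rceil$ outputs, using new randomness for each. With probability $1-\kappa^\circ$, output a draw from $\ell^\circ\mu/\mu(\ell^\circ)$. Otherwise output $x^\circ$ if its test succeeded, and the result of a new call to Fresh if it failed.
>
> **Test$(x,v)$.** Evaluate $L(x)$, report success if $v\le L(x)$, and perform one refinement.
>
> **Fresh.** Draw $(x,v)$ uniformly from $\{0\le v\le u(x)\}$, using the current envelopes. If $v\le\ell(x)$, return $x$. Otherwise call Test$(x,v)$, return $x$ on success, and start again on failure.

#### 2.2.2 Ridge correction

Write $x=(z,w)\in[0,1]^r\times[0,1]^{d-r}$, and put
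$$k=d-r,\qquad b=m-r .$$
Suppose that $z$ is identifiable given $w$. If few samples are wanted, it is wasteful to resolve the whole ridge on which the posterior lies. We instead locate the ridge only at the values of $w$ that are proposed.

> **Algorithm 2.** Put $h=(T\sigma^{-b})^{-1/(k+sb)}$ and $\beta=(3+s)/4$. Let $J$ be the least level with $4\delta_J\le a_0h^s$.
>
> 1. Starting from the unit cube, split every cube of level $j<J$ on which $\min R^-\le2\delta_j$. Put $D^-(w)=\min_zR^-(z,w)$, using the smaller value on shared faces.
> 2. Draw $w$ with density proportional to $e^{-D^-(w)^2/4\sigma^2}$. Let $\hat z$ minimize $R^-(\cdot,w)$, and evaluate $a=R(\hat z,w)$.
> 3. If $\sigma<a<4\delta_J$, iterate as follows. With $w$ fixed and a constant weight, compute $\widehat R$ on $\{z\in[0,1]^r:|z-\hat z|_\infty\le2Ha\}$. Move $\hat z$ to its minimizer and evaluate $a=R(\hat z,w)$ again. Stop when $a_{\rm new}\le\sigma$ or $a_{\rm new}>a_{\rm old}^\beta$.
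> 4. Draw $z\sim N(\hat z,100H^2\sigma^2I_r)$. If $z\in[0,1]^r$, output $(z,w)$ with probability $L(z,w)/\bar u(z,w)$, where
> $$\bar u(z,w)=2\exp\Big(-\frac{D^-(w)^2}{4\sigma^2}-\frac{|z-\hat z|^2}{200H^2\sigma^2}\Big).$$
>
> Repeat steps 2–4 until there are $T$ outputs.

#### 2.2.3 Algorithm parameters

Algorithm 1 needs $s$, $H$ and $\sigma$, but not $T$, $m$ or $r$. Algorithm 2 also needs $T$, $m$, the splitting $x=(z,w)$, and a constant $a_0\in(0,1)$ that is fixed in the proof of Lemma 6.

## 3 Theoretical results

Fix $H\ge2\sqrt d$ and an integer $0\le r\le\min(m,d-1)$. Let $\mathcal G_r$ be the class of models satisfying the following two conditions.

**Assumption 1** (Smoothness). $\|G\|_{C^s}\le H$.

**Assumption 2** (Partial identifiability). If $r\ge1$, then $s>1$ and $|G(z,w)-G(z',w)|\ge|z-z'|/H$ for all $z,z',w$.

For $r=0$ the second assumption is empty, so the posterior may have many modes and degenerate ridges.

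Let $n$ be the number of evaluations that a method makes. Let $Y=G(X)+\sigma\xi$, where $X\sim\mu$ and $\xi\sim N(0,I_m)$ are independent. Define
$$n_*(T,\sigma)=\begin{cases}(T\sigma^{-b})^{k/(k+sb)}, & T<\sigma^{-k/s},\ b\ge1,\\[3pt] T\log\Big(2+\dfrac{\log(1/\sigma)}{\log T}\Big), & T<\sigma^{-k/s},\ b=0,\\[6pt] (T\sigma^{-2})^{k/(k+2s)}+\sigma^r(T\sigma^{-2-r})^{d/(d+2s)}, & T\ge\sigma^{-k/s}.\end{cases}$$

**Theorem 1** (Upper bound). *Let $G\in\mathcal G_r$, $T\ge2$ and $0<\sigma\le1$. Generate $X_1,\dots,X_T$ by Algorithm 1 if $r=0$ or $T\ge\sigma^{-k/s}$, and by Algorithm 2 otherwise.*

1. *For every $y$, each $X_t$ has law $\pi$, and every measurable $f$ with $|f|\le1$ satisfies*
$$\mathbb E\Big[\Big(\frac1T\sum_{t=1}^Tf(X_t)-\pi(f)\Big)^2\Big]\le\frac2T .$$
2. *If the data are $Y$, then $\mathbb En\le Cn_*(T,\sigma)$.*

*When $T<\sigma^{-k/s}$, the same cost bound can be achieved with independent outputs.*

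**Theorem 2** (Lower bound). *There are constants $c,T_0>0$ with the following property. For all $T\ge T_0$ and $0<\sigma\le1$, there is a function $f(x,y)$ with $|f|\le1$ such that every randomized adaptive method, given $Y$ and returning an estimate $\widehat F$, satisfies*
$$\sup_{G\in\mathcal G_r}\mathbb E\big[(\widehat F-\pi(f(\cdot,Y)))^2\big]\le\frac2T\quad\Longrightarrow\quad\sup_{G\in\mathcal G_r}\mathbb En\ge c\,n_*(T,\sigma).$$
*This holds even if an evaluation at $x$ returns the vector $G(x)$ and all derivatives of $G$ that exist at $x$.*

Thus $n_*$ is the minimax number of evaluations. Its order is the same for estimating one expectation as for producing a sample that serves for every bounded $f$. It is also the same for scalar evaluations as for evaluations of the full model. The average over $Y$ enters Theorem 1 only in the cost, so the samplers remain exact for misspecified data.

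The cost of Algorithm 1 can also be bounded on each individual problem.

**Theorem 3.** *Under Assumption 1, for every $y$ and $T$, the first $T$ outputs of Algorithm 1 cost*
$$\mathbb En\le C(1+A_T),\qquad A_T=\#\{\text{dyadic cubes }B:\ T\,e(B)>Z\}.$$

For comparison, with their suggested weight $V\propto\pi^{-1/2}$, Davis et al. refine at $x$ roughly when $T\cdot\text{density}(x)\cdot\text{error}^2\gtrsim1$. Theorem 3 replaces the density by the *mass of the cube* under the upper envelope, and caps the log-likelihood error at one.

## 4 Examples

The examples are analytic. The first explains the weight in (1), and the other two evaluate $n_*$.

### 4.1 One-dimensional toy example

Take $d=1$, $m=2$, $s>1$ and $y=0$. A design of $n$ points fixed in advance misses an interval $|x-x_0|<h$ with $h\asymp1/n$. Put $t=x-x_0$ and $\gamma=ch^{(s+1)/2}$, and compare the models $(t,\gamma)$ and $(t+g(t),0)$. Here $g$ is $\operatorname{sign}(t)\sqrt{t^2+\gamma^2}-t$ times a smooth cutoff that vanishes for $|t|\le h/2$ and equals one for $|t|\ge h$.

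Since $\|g\|_{C^s}\lesssim\gamma^2h^{-s-1}$, both models are admissible for small $c$. Their likelihoods agree on the design, but their misfits at $x_0$ differ by $\gamma$. A fixed scalar design therefore cannot recover $R$ faster than $n^{-(s+1)/2}$. By (2), the weighted design achieves $n^{-s}$.

### 4.2 A banana-shaped posterior

The model $G(z,w)=z-5w^2$ gives a ridge like the banana example of Davis et al. It belongs to the class with $d=2$ and $m=r=1$. For $s=3$, the complexity of this class is $T$ up to a double logarithm until $T=\sigma^{-1/3}$. It is then $(T/\sigma^2)^{1/7}$ until $T=\sigma^{-5}$, and $(T\sigma)^{1/4}$ afterwards. The second dimension matters only once the cubes are narrower than the ridge.

### 4.3 Nine parameters and three observations

Take $d=9$, $m=3$ and $s=3$, and fix $T$. Resolving the log-likelihood on a uniform grid costs $\sigma^{-6}$. Resolving the forward model costs $\sigma^{-3}$, as does rejection from the prior. The optimal costs as $\sigma\to0$ are:

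| $r$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $n_*$ | $\sigma^{-3/2}$ | $\sigma^{-8/7}$ | $\sigma^{-7/10}$ | $\log\log(1/\sigma)$ |

## 5 Conclusions

We have determined the evaluation complexity of smooth inverse problems with non-identifiable directions, at every accuracy and noise level. There is a transition at $T=\sigma^{-k/s}$. Below it, the optimal samplers use a surrogate coarser than the noise and correct it by rejection. Above it, the surrogate is finer than the noise and each evaluation serves many samples.

Three problems remain open: attaining these counts with efficient arithmetic, adapting to unknown smoothness, and treating unbounded or infinite-dimensional parameter sets.

## Appendix A. Theoretical results

### A.1 Approximating the misfit

**Lemma 1.** *Suppose that, on a box, $|G-P|\le\varepsilon$ for a polynomial map $P$ of degree at most $p$, and $W\ge R+\varepsilon$. Then $|\widehat R^2-R^2|\le\Lambda\varepsilon W$ on the box.*

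*Proof.* The polynomial $Q=|P-y|^2$ has degree at most $2p$, and $|R^2-Q|\le\varepsilon(2R+\varepsilon)\le2\varepsilon W$. Let $\lambda_i$ be the Lagrange polynomials of the nodes. Replacing $x_i$ by $x$ multiplies (1) by $|\lambda_i(x)|W(x_i)/W(x)$, so this factor is at most one. Hence
$$|I(x)-Q(x)|\le\sum_i|\lambda_i(x)|\,2\varepsilon W(x_i)\le2q\varepsilon W(x).$$
Thus $|I-R^2|\le\Lambda\varepsilon W$. Taking the positive part of $I$ cannot increase this error. ∎

**Lemma 2.** *The bounds (2) hold on every dyadic cube.*

*Proof.* At level zero, $|R-R(0)|\le2H<\delta_0$. At level $j\ge1$, the bounds for the parent give
$$R+\varepsilon_j\le W\le R+2^{s+2}\delta_j .$$
Put $\Delta=|\widehat R-R|$. Since $\widehat R+R\ge\max(R,\Delta)$, Lemma 1 gives
$$\Delta\max(R,\Delta)\le\Lambda\varepsilon_jR+\delta_j^2/2 .$$
If $\Delta>0$, this implies $\Delta\le\Lambda\varepsilon_j+\delta_j^2/(2\Delta)$. Therefore $\Delta\le\Lambda\varepsilon_j+\delta_j/\sqrt2<\delta_j$, and (2) follows. ∎

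### A.2 General bounds on the sampler

In this subsection $G$ and $y$ are fixed.

**Lemma 3.** *Part 1 of Theorem 1 holds for Algorithm 1.*

*Proof.* Given the past, a trial of Fresh returns a point in a set $A$ with probability $\pi(A)Z/\mu(u)$. Since $Z/\mu(u)\ge Z>0$, the call terminates. Its output has law $\pi$ given everything before the call.

Condition on the past at the start of a block. The length of the block is then known. With $U=\mu(u^\circ)$, each output of the block has density
$$\frac{\ell^\circ}{U}+\frac{L-\ell^\circ}{U}+\frac{U-Z}{U}\cdot\frac LZ=\frac LZ .$$
So every $X_t$ has law $\pi$.

Put $\bar f=f-\pi(f)$. Given everything before an output, including step 2 of its block, the conditional mean of $\bar f(X_t)$ is
$$\zeta=\mu(\ell^\circ\bar f)/U+\kappa^\circ\,\mathbf 1_{\{v^\circ\le L(x^\circ)\}}\,\bar f(x^\circ).$$
This variable is the same for all outputs of the block. Given the start of the block, it has mean zero and lies in an interval of length $2\kappa^\circ$. So distinct outputs satisfy $\mathbb E[\bar f(X_t)\bar f(X_{t'})]=\mathbb E\zeta^2\le(\kappa^\circ)^2$.

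If $M$ outputs of the block occur by time $T$, the sum of their $\bar f$-values has conditional mean zero. Its conditional second moment is at most $M+M(M-1)(\kappa^\circ)^2\le2M$. The block sums are martingale differences and the values of $M$ add to $T$. Hence $\mathbb E(\sum_{t\le T}\bar f(X_t))^2\le2T$. ∎

*Proof of Theorem 3.* It suffices to count tests. The partition after $\nu$ tests is deterministic. Let $\kappa$ and $\gamma=\mu(u-\ell)/Z$ refer to this partition, and note that $\kappa\le\gamma$. The envelopes are nested, so neither quantity increases afterwards.

Consider what happens after the $\nu$th test.

- Every new block has length at least $\kappa^{-2}$. So step 2 makes at most $1+T\kappa^2$ further tests.
- A trial of Fresh makes a test with probability $\mu(u-\ell)/\mu(u)$, which is at most $\gamma$ times its probability of returning. So a call, or the remainder of a call, makes at most $\gamma$ tests in expectation.
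- At most one call is in progress. The rest of the current block makes at most $\kappa^\circ\min(T,2(\kappa^\circ)^{-2})\le\sqrt{2T}$ calls in expectation. Later blocks make at most $T\kappa$.

The expected number of tests is therefore at most
$$\nu+1+T\kappa^2+(3\sqrt T+T\kappa)\gamma .$$
If $\kappa\ge1/2$, then $\sqrt T\gamma\le2T\kappa\gamma$. Otherwise $Z\ge\mu(u)/2$, so $\gamma\le2\kappa$ and $\sqrt T\gamma\le1+T\kappa\gamma$. Moreover, Cauchy–Schwarz gives $\kappa\gamma\le\sum_Be(B)/Z$, with the sum over the partition. Thus
$$\mathbb En\lesssim1+\nu+T\kappa\gamma\le1+\nu+\sum_B Te(B)/Z.\tag{3}$$

As long as the partition contains a cube with $Te(B)>Z$, the next refinement splits such a cube. So for some $\nu\le A_T$ it contains none. It then has at most $1+2^d\nu$ cubes, each contributing at most one to (3). ∎

Calling Fresh $T$ times gives independent samples, with at most $\nu+T\gamma$ tests in expectation. The same two cases show that $\gamma\le1+2\kappa\gamma$. This variant therefore costs
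$$\mathbb En\lesssim T+A_T.\tag{4}$$

### A.3 Averaging over the data

The density of $Y$ is $Z(y)/(2\pi\sigma^2)^{m/2}$. Hence, for every $\Phi\ge0$,
$$\mathbb E\big[\Phi(Y)/Z(Y)\big]=(2\pi\sigma^2)^{-m/2}\int\Phi(y)\,dy.\tag{5}$$

**Lemma 4.** *For $G\in\mathcal G_r$ and every $y$, at most $C2^{jk}(1+2^ja)^r$ cubes of level $j$ meet $\{R\le a\}$.*

*Proof.* This is trivial for $r=0$. Otherwise $G$ is Lipschitz. Suppose that $(z,w)$ and $(z',w')$ lie in the set, with $w,w'$ in the same cube of side $2^{-j}$. Assumption 2 gives $|z-z'|\lesssim a+2^{-j}$. Now sum over the $2^{jk}$ cubes in $w$. ∎

Put $\psi(\rho)=\rho^2$ for $\rho\le1$, and $\psi(\rho)=\rho^m$ for $\rho\ge1$.

**Lemma 5.** *For $G\in\mathcal G_r$, data $Y$, and every $0<h\le1$,*
$$\mathbb EA_T\lesssim h^{-k}+\sigma^rh^{-d}+T\psi(h^s/\sigma).$$

*Proof.* Put $\rho_j=2\delta_j/\sigma$. On a cube of level $j$, (2) and the inequality $1-e^{-t}\le\min(1,t)$ give
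$$u(1-\ell/u)^2\le F_{\rho_j}(R/\sigma),\qquad F_\rho(t)=e^{-(t-\rho)_+^2/2}\min\{1,4\rho^2(t+\rho)^2\}.$$
In polar coordinates, for $\tau\ge0$,
$$\int_{\mathbb R^m} F_\rho(|\xi|)\,d\xi\lesssim\psi(\rho),\qquad\int_{|\xi|>\rho+\tau}F_\rho(|\xi|)\,d\xi\lesssim\psi(\rho)e^{-\tau^2/4}.\tag{6}$$

Let $A_{T,j}$ be the contribution of level $j$ to $A_T$, and choose $J$ with $2^{-J}\asymp h$. Bound the indicator of $\{Te(B)>Z\}$ by $Te(B)/Z$. Then (5), Fubini's theorem and (6) give $\mathbb EA_{T,j}\lesssim T\psi(\rho_j)$. The sum over $j\ge J$ is $\lesssim T\psi(\rho_J)$.

For $j<J$, count the cubes meeting $\{R\le2\delta_j+\sigma\tau\}$ by Lemma 4, noting that $\delta_j\lesssim2^{-j}$ if $r\ge1$. For the other cubes use the second bound in (6). This gives
$$\mathbb EA_{T,j}\lesssim2^{jk}+\sigma^r2^{jd}\tau^r+T\psi(\rho_j)e^{-\tau^2/4}.$$
We have $\psi(\rho_j)\le2^{(J-j)s(m+1)}\psi(\rho_J)$. Taking $\tau=C\sqrt{J-j}$ with $C$ large makes the last term at most $2^{j-J}T\psi(\rho_J)$. Since $k\ge1$, the sum over $j<J$ is $\lesssim2^{Jk}+\sigma^r2^{Jd}+T\psi(\rho_J)$. ∎

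### A.4 The ridge correction

**Lemma 6.** *Let $G\in\mathcal G_r$ with $r\ge1$, and let $2\le T<\sigma^{-k/s}$. For every $y$, Algorithm 2 returns independent draws from $\pi$. With data $Y$, it costs $\mathbb En\lesssim n_*(T,\sigma)$.*

*Proof.* Write $\delta=\delta_J$ and $D=D(w)=\min_zR(z,w)$. We have $\delta\asymp h^s\ge\sigma$.

*Step 1.* A cube split at level $j$ meets $\{R\le4\delta_j\}$. By Lemma 4, this step costs $\lesssim h^{-k}$. On an unsplit cube of level $j<J$, we have $R\le R^-+2\delta_j\le2R^-$. Thus $R\le2R^-+2\delta$ everywhere, and
$$D^-\le D\le2D^-+2\delta.\tag{7}$$

*Steps 2 and 3.* Initially $a\le2D+2\delta$, so $a\ge4\delta$ implies $a\le4D$.

In an iteration, Assumption 2 shows that the box contains a minimizer of $R(\cdot,w)$. On the box, $R\lesssim a$ and the Taylor error is $\lesssim a^s$. Lemma 1, with a constant weight $W\asymp a$, gives $|\widehat R-R|\le C_1a^{(1+s)/2}$. Choose $a_0$ so that $4C_1a^{(1+s)/2}\le a^\beta$ for $a\le a_0$. This is possible because $1<\beta<(1+s)/2$. Then
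$$a_{\rm new}\le D+a_{\rm old}^\beta/2 ,$$
so $a_{\rm new}>a_{\rm old}^\beta$ implies $a_{\rm new}\le2D$. In every case we leave step 3 with $a\le\sigma+4D$.

The iteration starts below $a_0h^s$ and continues only while $\sigma<a_{\rm new}\le a_{\rm old}^\beta$. Hence one pass through steps 2–4 costs $\lesssim\log(2+\log\sigma/\log h)$.

*Step 4.* For every $z\in[0,1]^r$,
$$|z-\hat z|/H\le R(z,w)+a\le5R(z,w)+\sigma .$$
Therefore $R^2/4\sigma^2\ge|z-\hat z|^2/(200H^2\sigma^2)-1/100$. Together with $R\ge D^-$, this gives $L\le\bar u$. The point $\hat z$ is a deterministic function of $w$, and the proposal has density proportional to $\bar u$ on $\mathbb R^r\times[0,1]^k$. So steps 2–4 are a rejection sampler for $\pi$, with $\int\bar u/Z$ expected trials per output.

*Average cost.* For fixed $w$, $D$ is the distance from $y$ to a Lipschitz image of $[0,1]^r$. Cover that image by $C(1+1/t)^r$ balls of radius $t$. This shows that $\operatorname{vol}\{y:D\le t\}\lesssim t^b(1+t)^r$. Using (5), (7) and $\sigma\lesssim\delta\le1$,
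$$\mathbb E\Big[\frac{\int\bar u}{Z}\Big]\lesssim\sigma^{r-m}\sup_w\int e^{-(D-2\delta)_+^2/16\sigma^2}\,dy\lesssim(\delta/\sigma)^b .$$
Since $T(h^s/\sigma)^b=h^{-k}$, the total cost is $\lesssim h^{-k}\log(2+\log\sigma/\log h)$. If $b\ge1$, then $h\le\sigma^{b/(k+sb)}$ and the logarithm is bounded. If $b=0$, then $h=T^{-1/k}$. Both cases give $n_*$. ∎

### A.5 Lower bounds

We use random models $G_\theta\in\mathcal G_r$. The symbols $\mathbb P_\theta$ and $\mathbb E_\theta$ refer to a run with $y$ fixed and $\theta$ drawn from its *unconditional* law. They include the method's own randomness. We may assume $|\widehat F|\le1$.

We first choose a small constant $\alpha>0$, and then take $T_0$ large depending on $\alpha$. Implied constants in this subsection do not depend on $\alpha$, while $c_\alpha>0$ may.

#### A.5.1 Two general estimates

For a partition of $[0,1]^d$ into cells $\Omega_i$, put $S_i(v)=\int_{\Omega_i}(v-f)L\,d\mu$. Then
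$$Z\,(\widehat F-\pi(f))=\sum_iS_i(\widehat F).$$

**Lemma 7.** *Suppose that the $\theta_i$ are independent, that $S_i$ depends only on $\theta_i$, and that the method learns about $\theta$ only by reading coordinates. Let $S_i'$ be an independent copy of $S_i$. Suppose that for every $v\in[-1,1]$, at least $N$ indices satisfy $\mathbb P_\theta(|S_i(v)-S_i'(v)|\ge a)\ge p_0$, where $Np_0\ge1$. Then*
$$\mathbb E_\theta\big[Z|\widehat F-\pi(f)|\big]\gtrsim a\sqrt{Np_0}\ \mathbb P_\theta(\text{at most }N/2\text{ coordinates are read}).$$

*Proof.* Condition on the method's randomness and on the coordinates it has read, and suppose that there are at most $N/2$ of them. Then $\widehat F=v$ is fixed, and the unread coordinates keep their product law. Symmetrization and Khintchine's inequality give
$$\mathbb E\Big|\sum_iS_i(v)\Big|\ge\frac14\,\mathbb E\Big(\sum_{i\ \rm unread}(S_i(v)-S_i'(v))^2\Big)^{1/2}\ge\frac a4\,\mathbb E\sqrt V,$$
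where $V\sim{\rm Bin}(\lceil N/2\rceil,p_0)$. By Hölder's inequality, $\mathbb E\sqrt V\ge(\mathbb EV)^{3/2}/(\mathbb EV^2)^{1/2}\gtrsim\sqrt{Np_0}$. ∎

From now on, the method has MSE at most $2/T$ for every $G\in\mathcal G_r$, for the function $f$ under consideration.

**Lemma 8.** *Let $\mathcal Y\subset\mathbb R^m$ and $Z_0$ satisfy $Z_0\operatorname{vol}(\mathcal Y)\gtrsim\sigma^m$. Suppose that for every $y\in\mathcal Y$ we have $\mathbb P_\theta(Z\ge Z_0)\ge3/4$ and*
$$\mathbb P_\theta(n\le n_0)\ge\tfrac12\quad\Longrightarrow\quad\mathbb E_\theta\big[Z|\widehat F-\pi(f)|\big]\gtrsim Z_0(\alpha T)^{-1/2}.\tag{8}$$
*If $\alpha$ is small enough, then $\sup_G\mathbb En\gtrsim n_0$.*

*Proof.* The joint law of $(\theta,Y)$ has density $Z/(2\pi\sigma^2)^{m/2}$ with respect to $\mathbb P_\theta\otimes dy$. Suppose that the premise of (8) held on half of $\mathcal Y$. The mean absolute error would then be $\gtrsim(\alpha T)^{-1/2}$, which exceeds $\sqrt{2/T}$ for small $\alpha$. So on half of $\mathcal Y$ we have $\mathbb P_\theta(n>n_0,\,Z\ge Z_0)\ge1/4$, and hence $\mathbb E_\theta[Zn]\ge Z_0n_0/4$. Integrate over $y$. ∎

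#### A.5.2 Three families of models

Let $1/h$ be an even integer. Our cells are either cubes of side $h$, or *columns*, that is, products of $[0,1]^r$ with a cube of side $h$ in $w$.

On each cell, $\varphi_i$ is a rescaled copy of a fixed smooth bump with values in $[0,1]$. It equals one on at least 99% of the cell, which we call the plateau. For columns it depends only on $w$. In both cases it vanishes near the boundary of the small cube. Fix $c_0\in(0,1)$ so that $\sum_ic_i\varphi_i$ has $C^s$ norm at most $1/(2\sqrt d)$ whenever all $|c_i|\le c_0h^s$. Adding a perturbation of that norm to any of the base maps below gives a model in $\mathcal G_r$.

The first family hides the posterior on a few plateaus.

**Lemma 9.** *If $b\ge1$ and $T_0\le T<\sigma^{-k/s}$, then $\sup_G\mathbb En\ge c_\alpha(T\sigma^{-b})^{k/(k+sb)}$ for $f=\operatorname{sign}(w_1-1/2)$.*

*Proof.* Use columns, put $\delta=c_0h^s$, and let the $\theta_i$ be uniform on the unit ball of $\mathbb R^b$. Set
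$$G_\theta(z,w)=\Big(z,\ \delta\sum_i\theta_i\varphi_i(w)\Big),\qquad\mathcal Y=\{(y',y''):y'\in[0,1]^r,\ |y''|\le\delta/2\}.$$
Choose $h\asymp(\alpha T\sigma^{-b})^{-1/(k+sb)}$, so that $K:=h^{-k}(\sigma/\delta)^b\asymp\alpha T$. We have $K\ge16$ for large $T_0$. Since $T<\sigma^{-k/s}$, we also have $\delta\ge4\sigma$ for small $\alpha$.

Put $M=h^k\int_{[0,1]^r}e^{-|z-y'|^2/2\sigma^2}dz\asymp h^k\sigma^r$. Each column has the following two possibilities, among others.

- With probability $(\sigma/\delta)^b$, we have $|\delta\theta_i-y''|\le\sigma$. Then $\int_{\Omega_i}L\,d\mu\ge0.99e^{-1/2}M\ge M/2$.
- With probability at least $1/2$, we have $|\delta\theta_i-y''|\ge2\sigma$. Then $\int_{\Omega_i}L\,d\mu\le(e^{-2}+0.01)M\le M/4$.

By Chebyshev's inequality, at least $K/2$ columns are of the first kind with probability at least $3/4$. We may thus take $Z_0\asymp KM\asymp\sigma^m\delta^{-b}$, and then $Z_0\operatorname{vol}(\mathcal Y)\asymp\sigma^m$.

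The function $f$ is constant on each column, and for every $v$ half of the columns have $|v-f|\ge1$. Lemma 7 applies with $N=h^{-k}/2$, $a=M/4$ and $p_0=(\sigma/\delta)^b/2$. Here $a\sqrt{Np_0}\asymp Z_0K^{-1/2}$. Each evaluation reads one coordinate, so (8) holds with $n_0=N/2$. ∎

The second family uses perturbations below the noise level. Define
$$h_1=(T\sigma^{-2})^{-1/(k+2s)},\qquad h_2=(T\sigma^{-2-r})^{-1/(d+2s)},\qquad n_1=h_1^{-k},\qquad n_2=\sigma^rh_2^{-d}.$$
For $T\ge\sigma^{-k/s}$, direct substitution (using $s>1$ if $r\ge1$) gives
$$n_*=n_1+n_2,\qquad n_i=Th_i^{2s}/\sigma^2,\qquad h_i^s\le\sigma.\tag{9}$$

**Lemma 10.** *Let $T\ge T_0$. There is an $f$ for which $\sup_G\mathbb En\ge c_\alpha(n_1+n_2)$ if $T\ge\sigma^{-k/s}$, and $\sup_G\mathbb En\ge c_\alpha T$ if $r\ge1$ and $T<\sigma^{-k/s}$.*

*Proof.* If $r\ge1$, take $G^0=(z,0)$ and $\mathcal Y=[\frac14,\frac34]^r\times[0,\sigma]^b$. If $r=0$, take $G^0=(\sigma x_1,0)$ and $\mathcal Y=[\frac\sigma4,\frac{3\sigma}4]\times[0,\sigma]^{m-1}$. Put $t=G^0_1-y_1$ and $f=\operatorname{sign}t$. Obtain $G_\theta$ by adding $\delta\sum_i\theta_i\varphi_i$ to the first component, where the $\theta_i$ are random signs and $\delta\le\min(\sigma,c_0h^s)$.

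For $y\in\mathcal Y$ there are boxes $E_\pm$ on which $\pm t\in[\sigma/8,\sigma/4]$ and $|G^0-y|\lesssim\sigma$. For $r\ge1$, each is the product of a cube of side $\sigma/8$ in $z$ with $[0,1]^k$. For $r=0$, each is a slab of width $1/8$. Hence $Z\ge Z_0$ always, for some $Z_0\asymp\sigma^r$, and $Z_0\operatorname{vol}(\mathcal Y)\asymp\sigma^m$.

Let $L_\pm$ be the likelihood on $\Omega_i$ when $\theta_i=\pm1$. Then
$$L_--L_+=2\sinh(t\delta\varphi_i/\sigma^2)\,e^{-(|G^0-y|^2+\delta^2\varphi_i^2)/2\sigma^2},$$
which has the sign of $f$. So $(f-v)(L_--L_+)\ge0$ everywhere. Choose $E\in\{E_+,E_-\}$ on which $vf\le0$. On the plateaus within $E$, the product is $\gtrsim\delta/\sigma$.

We make one of two choices of cells.

- For $r\ge1$, we may use all $N=h^{-k}$ columns.
- We may use cubes, counting the $N\asymp\sigma^rh^{-d}$ cubes contained in $E$. This requires $h\le\sigma/32$ if $r\ge1$, and $h\le1/32$ if $r=0$.

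In both cases Lemma 7 applies with $p_0=1/2$ and $a\asymp Z_0\delta/(\sigma N)$. Given a target $\bar n\le T$, take
$$\delta=c_0\sigma\sqrt{\bar n/T},\qquad N\asymp\alpha\bar n .$$
Then $a\sqrt N\asymp Z_0(\alpha T)^{-1/2}$, and Lemma 8 gives $\sup_G\mathbb En\ge c_\alpha\bar n$. It remains to check that $\delta\le c_0h^s$, and the size restriction for cubes. Each target below tends to infinity with $T$, uniformly in $\sigma$.

If $r\ge1$ and $T<\sigma^{-k/s}$, use columns and $\bar n=T$. For small $\alpha$ we have $h^s\ge T^{-s/k}>\sigma$, as required.

If $r\ge1$ and $T\ge\sigma^{-k/s}$, use columns and $\bar n=n_1$. Then $h\ge h_1$, and $\delta=c_0h_1^s$ by (9).

For $T\ge\sigma^{-k/s}$ and $\bar n=n_2$, use cubes. Then $h\asymp\alpha^{-1/d}h_2$ and $\delta=c_0h_2^s$. If $r=0$, then $n_1=n_2$, and $h\le1/32$ for large $T_0$. If $r\ge1$, the previous case suffices unless $n_2/n_1$ exceeds a large constant depending on $\alpha$. In that event $h_2\ge h_1$, so $(\sigma/h_2)^r=n_2h_2^k\ge n_2/n_1$, which gives $h\le\sigma/32$. ∎

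The third family places a separate root-finding problem in each column.

**Lemma 11.** *Let $b=0$ and $T\ge T_0$, and suppose that $\log(1/\sigma)/\log T\ge24s^2$. Then, for $f=\sin((z_1-y_1)/\sigma)$,*
$$\sup_G\mathbb En\ge c_\alpha T\log\frac{\log(1/\sigma)}{\log T}.$$

*Proof.* *The models.* Use $N=h^{-k}\asymp\alpha T$ columns. Define scales $\eta_1>\dots>\eta_J$ by
$$\eta_J=\sigma^{1/(3s)},\qquad\eta_{j+1}=\eta_j^{4s},$$
where $J$ is the largest integer for which $\eta_1\le T^{-2}$. Then $J\ge2$ and $J\asymp\log(\log(1/\sigma)/\log T)$.

For each interval $\mathcal I=[l\eta_j,(l+1)\eta_j)$ of level $j$, take a smooth bump $\chi_{j,\mathcal I}$ supported in its interior. It equals one at distance at least $\eta_j^2$ from the endpoints, and its derivatives of order $\nu$ are $O(\eta_j^{-2\nu})$. Let $G_\theta$ be the map $(z,w)\mapsto z$ with
$$\sum_i\varphi_i(w)\sum_{j,\mathcal I}\theta_{i,j,\mathcal I}\,\chi_{j,\mathcal I}(z_1)$$
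added to the first component.

The coefficients are independent. For $j<J$ they are uniform on $2\pi\sigma\mathbb Z\cap[-\eta_j^{3s},\eta_j^{3s}]$, and for $j=J$ they are uniform on $\{\pm\sigma\}$. Level $j$ has $C^s$ norm $O(\eta_j^s)$. So for large $T_0$, we have $G_\theta\in\mathcal G_r$ and $\partial_{z_1}G_{\theta,1}\in[\frac12,\frac32]$.

Let $\mathcal Y$ be the set of $y\in[\frac14,\frac34]^r$ with $\operatorname{dist}(y_1,\eta_1\mathbb Z)\ge3\eta_1^2$. Its volume is $\asymp1$. On it, $Z\ge Z_0$ always, for some $Z_0\asymp\sigma^m$.

*The key coefficients.* Fix $y\in\mathcal Y$ and a column, whose index we suppress. Put $t_0=y_1$. Recursively, let $\mathcal I_j$ be the interval of level $j$ containing $t_{j-1}$, and set
$$\theta_j^*=\theta_{j,\mathcal I_j},\qquad t_j=t_{j-1}-\theta^*_j .$$
We call the $\theta_j^*$ the keys. They are independent.

For $j\ge2$, given $t_{j-2}$, the point $t_{j-1}$ is uniform on a progression of step $2\pi\sigma\le\eta_j^2$ and length $\asymp\eta_{j-1}^{3s}$. Consequently:

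- (a) it falls in a given interval of level $j$ with probability $O(\eta_{j-1})$;
- (b) it falls within $3\eta_j^2$ of $\eta_j\mathbb Z$ with probability $O(\eta_j)$.

Call $\theta$ *regular* if the event in (b) occurs for no column and no level. This has probability $1-O(N\eta_1)=1-O(1/T)$, and it does not depend on the coefficients of level $J$.

*The last key affects the answer.* Let $\theta$ be regular and let $w$ lie on the plateau. If $|z_1-t_{J-1}|\le\eta_J^2$, then $|z_1-t_{j-1}|\le2\eta_j^2$ for every $j$. Hence every $\chi_{j,\mathcal I_j}(z_1)$ equals one, and $G_{\theta,1}-y_1=z_1-t_J$. Outside this window, $|G_{\theta,1}-y_1|\ge|z_1-t_J|/2$.

We have $\eta_J^2/\sigma\ge T^2$ and $t_{J-1}-y_1\in2\pi\sigma\mathbb Z$. So, uniformly as $T\to\infty$,
$$\frac1{\sqrt{2\pi}\,\sigma}\int_0^1(v-f)\,e^{-(G_{\theta,1}-y_1)^2/2\sigma^2}dz_1=v+e^{-1/2}\sin(\theta_J^*/\sigma)+o(1).$$
Changing $\theta_J^*$ from $-\sigma$ to $\sigma$ raises the left side by at least $1$ for large $T_0$, because $2e^{-1/2}\sin1>1$. Off the plateau, the left side has absolute value at most $4$. Since $0.99-8\cdot0.01>0$, the change in $S_i(v)$ is $\gtrsim h^k\sigma^r\asymp Z_0/N$ for every $v$.

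*The last key is hard to read.* An evaluation in a column reads one coefficient at each level, namely that of the interval containing $z_1$. Fix the method's randomness and all other columns. Generate the coefficients of this column by drawing a table $\tilde\theta$ and independent keys, and then overwriting entry $(j,\mathcal I_j)$ by $\theta_j^*$ for each $j$. This gives the correct law, because $\mathcal I_j$ depends only on earlier keys.

Consider a modified run in which the $l$th evaluation in this column is answered from $\theta$ at levels $j\le l$, and from $\tilde\theta$ at levels $j>l$. Its location depends only on $\tilde\theta$ and $\theta^*_1,\dots,\theta_{l-1}^*$. By (a), for $j>l$ it lands in $\mathcal I_j$ with probability $O(\eta_{j-1})$. These probabilities sum to $O(\eta_1)$ over $l<j\le J$. If none of these events occurs, the modified and true runs coincide.

Now take a union bound over the columns. With probability $1-O(1/T)$, no last key is read before the $J$th evaluation in its column. On this event, $n\le NJ/2$ implies that at most $N/2$ last keys are read.

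*Conclusion.* Condition on all coefficients except the $N$ last keys. When $\theta$ is regular, apply Lemma 7 to these keys with $p_0=1/2$ and $a\asymp Z_0/N$. Averaging gives
$$\mathbb E_\theta\big[Z|\widehat F-\pi(f)|\big]\gtrsim Z_0N^{-1/2}\big(\mathbb P_\theta(n\le NJ/2)-O(1/T)\big).$$
Thus (8) holds with $n_0=NJ/2$, and Lemma 8 applies. ∎

### A.6 Final estimates

*Proof of Theorem 1.* Lemma 6 covers Algorithm 2. For Algorithm 1, part 1 is Lemma 3. For part 2 we combine Theorem 3 with Lemma 5.

If $T\ge\sigma^{-k/s}$, take $h=\max(h_1,h_2)$. By (9), each of the three terms in Lemma 5 is at most $n_1+n_2$.

If $r=0$ and $T<\sigma^{-d/s}$, take $h=(T\sigma^{-m})^{-1/(d+sm)}$. Then $h^s\ge\sigma$, and each term equals $n_*$. In this case $n_*\ge T$, so (4) gives the claim about independent outputs. ∎

*Proof of Theorem 2.* If $T\ge\sigma^{-k/s}$, use Lemma 10. If $T<\sigma^{-k/s}$ and $b\ge1$, use Lemma 9. If $T<\sigma^{-k/s}$ and $b=0$, use Lemma 11 when $\log(1/\sigma)/\log T\ge24s^2$. In the remaining case $n_*\asymp T$, and Lemma 10 applies. ∎

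## References

- Achddou, J., Lam, J., Carpentier, A., Blanchard, G. (2019). A minimax near-optimal algorithm for adaptive rejection sampling. *Algorithmic Learning Theory*. arXiv:1810.09390.
- Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., Stuart, A. M. (2017). Importance sampling: intrinsic dimension and computational cost. *Statist. Sci.* 32.
- Au, K. X., Graham, M. M., Thiery, A. H. (2023). Manifold lifting: scaling Markov chain Monte Carlo to the vanishing noise regime. *J. R. Stat. Soc. B* 85.
- Bai, T., Teckentrup, A. L., Zygalakis, K. C. (2023). Gaussian processes for Bayesian inverse problems associated with linear partial differential equations. arXiv:2307.08343.
- Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation: *J. Complexity* 31 (2015).
- Bardsley, J. M., Solonen, A., Haario, H., Laine, M. (2014). Randomize-then-optimize: a method for sampling from posterior distributions in nonlinear inverse problems. *SIAM J. Sci. Comput.* 36.
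- Beskos, A., Roberts, G., Thiery, A., Pillai, N. (2018). Asymptotic analysis of the random walk Metropolis algorithm on ridged densities. *Ann. Appl. Probab.* 28.
- Conrad, P. R., Marzouk, Y. M., Pillai, N. S., Smith, A. (2016). Accelerating asymptotically exact MCMC for computationally intensive models via local approximations. *J. Amer. Statist. Assoc.* 111.
- Davis, A. D., Marzouk, Y., Smith, A., Pillai, N. (2022). Rate-optimal refinement strategies for local approximation MCMC. *Stat. Comput.* 32. arXiv:2006.00032.
- Devroye, L. (1989). On global costs and Nyquist's theorem in random variate generation. *Math. Oper. Res.* 14.
- Gilks, W. R., Wild, P. (1992). Adaptive rejection sampling for Gibbs sampling. *Appl. Statist.* 41.
- Hoang, V. H., Schwab, C., Stuart, A. M. (2013). Complexity analysis of accelerated MCMC methods for Bayesian inversion. *Inverse Problems* 29.
- Holzmüller, D., Bach, F. (2025). Convergence rates for non-log-concave sampling and log-partition estimation. *J. Mach. Learn. Res.* 26.
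- Kaipio, J., Somersalo, E. (2007). Statistical inverse problems: discretization, model reduction and inverse crimes. *J. Comput. Appl. Math.* 198.
- Li, J., Marzouk, Y. M. (2014). Adaptive construction of surrogates for the Bayesian solution of inverse problems. *SIAM J. Sci. Comput.* 36.
- Novak, E., Ritter, K., Woźniakowski, H. (1995). Average-case optimality of a hybrid secant-bisection method. *Math. Comp.* 64.
- Roberts, A. G., Dietze, M. C., Huggins, J. H. (2026). Surrogate-based Bayesian inference: uncertainty quantification and active learning. arXiv:2603.13646.
- Saff, E. B., Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.
- Schillings, C., Sprungk, B., Wacker, P. (2020). On the convergence of the Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo methods for Bayesian inverse problems. *Numer. Math.* 145.
- Stuart, A. M., Teckentrup, A. L. (2018). Posterior consistency for Gaussian process approximations of Bayesian posterior distributions. *Math. Comp.* 87.
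- Woodworth, B., Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems* 29.
- Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264.
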